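\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\notbf}{\noindent\textbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Differentially Private Hyper-parameter Tuning\\ Beyond the Single Best Run}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private hyper-parameter tuning, in which a private algorithm is run many times and only the selected runs are published. Xiang, Wang, Wang and Wang bound its privacy cost for an $f$-DP base algorithm when one run is selected by a fixed score. Tuning often ends with something else: a shortlist, a Pareto front, an ensemble, or the winners of pairwise comparisons. What does such a selection cost?

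We answer this for every \emph{consistent} selection rule, a class defined by two conditions that includes all of these examples. Our general bound implies that of Xiang et al., and strictly improves it for Gaussian differential privacy (GDP). We also determine the worst-case R\'enyi cost of publishing $r$ of $k$ runs, up to a factor $1-1/r$ and a logarithmic additive term. For $\mu$-GDP runs and $r\to\infty$, the worst case is $\kappa\mu$-GDP for an explicit $\kappa$, which moves from $\sqrt{2r\log(k/r)}$ to the composition value $\sqrt{k}$ as $r/k$ grows. For a hidden, random number of runs we prove a non-asymptotic GDP guarantee, and we find its optimal leading constant for large $r$.

Both conditions are needed. Without one, the dependence on $r$ changes from $\sqrt r$ to $r$. Without the other, a single published run can reveal a record's membership.
\end{abstract}

\section{Introduction}
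Differential privacy (DP) \cite{dmns} limits what a trained model reveals about any one record, and the privacy of one run of DP-SGD \cite{abadi} is well understood. A deployed model, however, is usually chosen from many runs with different hyper-parameters. Composition accounts for this by charging for every run, including those that are never shown.

Liu and Talwar \cite{lt} proved that publishing the best of a random number of runs is far cheaper. Papernot and Steinke \cite{ps} extended this to R\'enyi DP, and Koskela, Redberg and Wang \cite{krw} to privacy profiles. Xiang et al.\ \cite{xwww} gave one formula that covers every $f$-DP base algorithm and every distribution of the number of runs.

\notbf{Motivations.} These analyses rest on the distribution of a maximum, so they need a fixed ranking and a single winner. A practitioner who balances accuracy against latency has a Pareto front. One who stacks models, or averages them into a soup \cite{soups}, keeps a run because of how it complements the others. Head-to-head comparisons need not even be transitive. We therefore ask which ways of selecting are cheap, and how the cost grows with the number of published runs.

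\notbf{This work.} We replace the distribution of a maximum by a normalization identity that holds for a large class of rules. Our contributions are the following.

\notbf{1) A class of cheap selection rules (Section \ref{sec:protocol}).} We call a rule consistent if deleting unselected runs does not change its choice, and runs that cannot change its choice individually cannot do so jointly. We show that neither condition can be dropped.

\notbf{2) Improved privacy bounds (Section \ref{sec:improved}).} Theorem \ref{thm:general} extends the main theorem of \cite{xwww} to all consistent rules and sharpens it in its original setting. Its R\'enyi bound also covers grid search, with different algorithms and a public number of runs. Theorems \ref{thm:fixed} and \ref{thm:hidden} give closed forms for Gaussian base algorithms. For pure DP and a single winner, Theorem \ref{thm:hidden} lowers the concentrated-DP cost obtained from the standard guarantee by factors of $3.3$ to $5.3$, for the four distributions evaluated in \cite{xwww}.

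\notbf{3) Matching lower bounds (Section \ref{sec:eval}).} Our R\'enyi bound is nearly attained for every symmetric $f$ to which it applies, and our leading Gaussian constants are optimal. In each case the hard instance is a top-$r$ list. In these senses, no consistent rule costs appreciably more than the worst ranking.

\section{Background}
\subsection{Differential Privacy (DP)}
Adjacency of datasets is symmetric, and output spaces are standard Borel. We write $Z$ for a standard normal variable and $\Phi$ for its c.d.f. For distributions $Q,P$, the \emph{trade-off function} $T_{Q,P}(x)$ is the least type II error under $P$ among tests with type I error at most $x$ under $Q$.

\begin{definition}[Privacy notions \cite{dmns,mironov,drs}]
Let $P,Q$ range over the output laws of an algorithm on adjacent datasets. The algorithm is
\begin{itemize}
\item $(\varepsilon,\delta)$-DP if $\int(dP-e^\varepsilon dQ)_+\le\delta$;
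\item $(\alpha,\gamma)$-RDP, for $\alpha>1$, if
\[
\mathcal D_\alpha(P\|Q):=\tfrac1{\alpha-1}\log\E_Q(dP/dQ)^\alpha\le\gamma;
\]
\item $f$-DP, for a trade-off function $f$, if $T_{Q,P}\ge f$;
\item $\mu$-GDP if it is $G_\mu$-DP, where $G_\mu(x)=\Phi(\Phi^{-1}(1-x)-\mu)$.
\end{itemize}
\end{definition}

Each $f$ has a \emph{canonical pair} with $T_{Q_f,P_f}=f$. Here $Q_f$ is uniform on $[0,1]$, and $P_f$ has the nonincreasing density $\ell=-f'$ together with an atom of mass $1-f(0)$ at $0$. We put $\delta_f(\varepsilon)=\int(dP_f-e^\varepsilon dQ_f)_+$.

\subsection{Private Hyper-parameter Tuning}
\notbf{Problem formulation.} The base algorithm $\cM$ draws a random configuration, trains with it, and returns a \emph{run} $y\in\cY$. A run may contain the configuration, the model and privately computed metrics. It also contains an independent uniform \emph{tag} in $[0,1]$, which makes runs distinct and can break ties.

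A \emph{pool} is a finite set of runs with distinct tags. A \emph{selection rule} is a measurable map $A\mapsto\cC(A)\subseteq A$ on pools, with no further access to the private data. It has \emph{size $r$} if $1\le|\cC(A)|\le r$ for every nonempty pool.

The number of runs $K$ has distribution $\xi$ and generating function $\varphi(x)=\E x^K$. The truncated negative binomial (TNB) distribution \cite{ps} has parameters $\eta>-1$ and $\nu\in(0,1)$, with
\[
\xi(k)\propto\Gamma(k+\eta)(1-\nu)^k/k!,\qquad k\ge1.
\]
It is geometric when $\eta=1$. We write $\beta=(1-\nu)/\nu$.

\notbf{Related work on private selection.} The bounds in \cite{lt,ps,krw,xwww} concern one winner. With TNB $\xi$ and $(\varepsilon,0)$-DP runs, that winner is $((2+\eta)\varepsilon,0)$-DP \cite{ps}. Cohen et al.\ \cite{clnss} share one random thinning rate among several selections. Talwar \cite{talwar} proves trade-offs between privacy and computation, and Chaturvedi et al.\ \cite{chu} study the related testing problem.

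The closest work on several winners is the target-charging technique of Cohen and Lyu \cite{cl}; see also \cite{adaptivetct}. For the top $r$ among $(\varepsilon,\delta_j)$-DP candidates with $\varepsilon<1$, they prove
\[
\Big(O\big(\varepsilon\sqrt{r\log(1/\delta)}\big),\ 2^{-\Omega(r)}+\delta+\textstyle\sum_j\delta_j\Big)\text{-DP}.
\]
They also treat greedy selection and data-dependent stopping. The order $\sqrt r$ for such procedures is thus due to them. Their analysis simulates a sweep that uncovers the selected runs one at a time, at a constant-factor loss. Ours needs no sweep, uses the whole curve $f$, and identifies the constants.

\notbf{Related work on selection rules.} Consistent rules are known in optimization as nondegenerate violator spaces \cite{gmrs,bg}. In stochastic geometry they appear as generators of hulls \cite{lm}, and Lemma \ref{lem:law} below is an elementary form of the Markov property proved there. The first of our two conditions is the stability condition of sample compression \cite{bhmz}.

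\notbf{Focus of this paper.} We consider independent runs and seek the worst-case cost over base algorithms and rules. We do not treat searches that adapt later configurations to earlier results.

\section{Private Selection Protocol}\label{sec:protocol}
\subsection{Current Algorithm and Bound}
Algorithm \ref{alg:ps} is the protocol of \cite{lt,ps,xwww} with a general rule in its last step.

\begin{algorithm}[!ht]
\caption{Private Selection Protocol $\cH$}\label{alg:ps}
\begin{algorithmic}[1]
\Require Dataset $X$; algorithm $\cM$; distribution $\xi$; rule $\cC$
\State Draw $K\sim\xi$
\State Draw $y_1,\dots,y_K$ independently from $\cM(X)$
\Ensure The set $S=\cC(\{y_1,\dots,y_K\})$
\end{algorithmic}
\end{algorithm}

We also study the \emph{open protocol} $\cH^+$. In it, run $j$ may use its own algorithm $\cM_j$, fixed in advance. The output consists of $K$, the set $I$ of selected indices, and $(y_i)_{i\in I}$. Every guarantee for $\cH^+$ holds for $\cH$ by post-processing.

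\begin{theorem}[Xiang et al.\ {\cite[Theorem 3]{xwww}}]\label{thm:old}
Let $\cM$ be $f$-DP and let $\cC$ select the run of highest score. Put $M=\sup_{a}\varphi'(1-a)/\varphi'(f(a))$. For each $\varepsilon\ge0$, $\cH$ is $(\varepsilon+\log M,\ \varphi'(1)\delta_f(\varepsilon))$-DP.
\end{theorem}

\subsection{Consistent Selection Rules}
\begin{definition}[Consistency]
A rule is \emph{consistent} if the following hold for all pools $S\subseteq A$.
\begin{itemize}
\item[(C1)] If $\cC(A)=S$ and $S\subseteq B\subseteq A$, then $\cC(B)=S$.
\item[(C2)] If $\cC(S)=S$ and $\cC(S\cup\{y\})=S$ for every $y\in A\setminus S$, then $\cC(A)=S$.
\end{itemize}
\end{definition}

Let $\cS=\{S:\cC(S)=S\}$. Let $H_S=\{y:\cC(S\cup\{y\})=S\}$ be the set of runs that leave $S$ unchanged, and let $V_S=\cY\setminus H_S$. Consistency says that, for $S\subseteq A$,
\begin{equation}\label{eq:rect}
\cC(A)=S\iff S\in\cS\ \text{ and }\ A\setminus S\subseteq H_S .
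\end{equation}
Conversely, an equivalence of this form, with any family $\cS$ and any sets $H_S$, implies (C1) and (C2). It therefore suffices to check that a proposed output can be verified one run at a time.

\begin{example}[Greedy scans]
Scan the pool in a fixed total order, and keep a run if it passes a test that may depend on the runs already kept. The output is $S$ exactly when each $y\in A$, tested against the members of $S$ preceding it, passes if and only if $y\in S$. This has the form \eqref{eq:rect}. It covers the best run, the top $r$, greedy soups \cite{soups}, and Pareto fronts (scan the metric vectors lexicographically). Any scan may be stopped after $r$ acceptances.
\end{example}

\begin{example}[Stacking]
Let $v(y)$ be the predictions of run $y$ on public validation data, and let $F$ be a differentiable convex loss. For $\lambda>0$, minimize $F(\sum_yw_yv(y))+\lambda\sum_yw_y^2$ over probability vectors $w$ on $A$, and select the support of the unique minimizer. The output is $S$ exactly when the minimizer for the pool $S$ has full support and meets the first-order condition at each $y\in A\setminus S$. That condition involves only $S$ and $y$.
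\end{example}

\begin{example}[Pairwise comparisons]
Suppose that, of any two runs, exactly one beats the other, possibly with cycles. Select the smallest nonempty subset whose members beat every run outside it. The output is $S$ exactly when $\cC(S)=S$ and each $y\in A\setminus S$ loses to all of $S$.
\end{example}

\subsection{Why Both Conditions Are Needed}\label{sec:needed}
In the next two examples, a run contains a bit that reports a fixed record's membership correctly with probability $p=e^\varepsilon/(1+e^\varepsilon)$. This is $\varepsilon$-randomized response. We take TNB $\xi$ with fixed $\eta>0$ and let $\nu\to0$. Up to conditioning on an event of probability tending to $1$, $K$ is then Poisson with a random mean $\lambda$, where $\lambda/\beta\sim\mathrm{Gamma}(\eta,1)$.

\begin{example}[Without (C1)]
Keep the whole pool if it has at most two runs. Otherwise keep one run carrying the majority bit. The hypothesis of (C2) holds only when $A=S$, so (C2) is satisfied. The rule has size $2$, yet it reveals membership with probability tending to $1$.
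\end{example}

\begin{example}[Without (C2)]\label{ex:linear}
Split $[0,1]$ into $b=\lceil\beta^{1+1/(2r)}\rceil$ equal intervals. Group the runs into $2b$ cells by tag interval and bit, ordered lexicographically. From the first cell holding at least $r$ runs, select the $r$ smallest tags. If there is no such cell, select the smallest tag overall. This rule satisfies (C1).

Given $\lambda$, the cell counts are independent Poisson variables with means $px$ and $(1-p)x$, where $x=\lambda/b$. In probability, $x\to0$ and $bx^r\to\infty$. Hence a full cell exists with probability tending to $1$, and the odds that the first one carries the correct bit tend to $(p/(1-p))^r=e^{r\varepsilon}$. In the limit, the output contains an $r\varepsilon$-randomized response.
\end{example}

For $\varepsilon=r^{-3/4}$ and large $r$, this rule reveals membership almost certainly. By Theorem \ref{thm:hidden}(ii), every consistent rule of the same size reveals almost nothing. Linear growth is the worst that (C1) allows, as we show by adapting the rescaling argument of \cite{clnss}.

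\begin{proposition}[Proof in Appendix \ref{app:stable}]\label{prop:stable}
If $\cM$ is $(\varepsilon,0)$-DP, $\xi$ is TNB, and $\cC$ has size $r$ and satisfies (C1), then $\cH$ is $((2r+\eta)\varepsilon,0)$-DP.
\end{proposition}

\section{Improved Theoretical Results}\label{sec:improved}
\notbf{Problem modelling.} An observer learns the selected runs, and learns that every other run fell in $H_S$. The second piece of information is the hard one to bound, because $H_S$ is random and has no prescribed shape.

\subsection{Preliminaries: The Output Distribution}
\begin{lemma}[Output law, proof in Appendix \ref{app:lemmas}]\label{lem:law}
Let $\cC$ be consistent. For $k$ independent runs with laws $Q_j$, the output of $\cH^+$ has law
\begin{equation}\label{eq:open}
\one_\cS(S)\prod_{j\notin I}Q_j(H_S)\prod_{i\in I}Q_i(dy_i),\quad S=\{y_i\}_{i\in I}.
\end{equation}
Given this output, the other runs are independent with laws $Q_j(\cdot\mid H_S)$. If all runs have law $Q$, the outputs of $\cH$ with $n$ elements, listed in random order, have law
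\begin{equation}\label{eq:hidden}
\tfrac1{n!}\one_\cS(S)\,\varphi^{(n)}(Q(H_S))\,dQ^{\otimes n}.
\end{equation}
\end{lemma}

The total mass of these expressions is known for \emph{every} choice of run laws. Applying this fact to artificial laws, under which a run may be absent, gives our main tool.

\begin{lemma}[Product inequality, proof in Appendix \ref{app:lemmas}]\label{lem:product}
In the setting of \eqref{eq:open}, let $a_j\ge0$ be functions on $\cY$ and $b_j\ge0$ functions of sets, with $b_j(H_S)$ measurable in $S$. Suppose that, for every measurable $H\subseteq\cY$,
\[
\int_{\cY\setminus H}a_j\,dQ_j+Q_j(H)\,b_j(H)\le\Psi_j<\infty .
\]
Then
\[
\E\Big[\prod_{i\in I}a_i(y_i)\prod_{j\notin I}b_j(H_S)\Big]\le\prod_{j=1}^k\Psi_j .
\]
\end{lemma}

For such products, a consistent rule that inspects the entire pool does no better than filtering each run through a set chosen in advance.

\subsection{Our Contribution: Improved Results}
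\notbf{Notation.} Suppose that $f(0)=1$ and $\int_0^1\ell^\alpha<\infty$. For an interval $J=[a,b]\subseteq[0,1]$, put
\[
A_J=\frac{(f(a)-f(b))^\alpha}{(b-a)^{\alpha-1}},\qquad B_J=\int_{[0,1]\setminus J}\ell^\alpha,
\]
with $A_J=0$ if $a=b$. For $0<t\le1$, define
\begin{equation}\label{eq:psi}
\Psi(t)=\max_J\,(A_J+tB_J).
\end{equation}
This is a maximum over two real parameters. The choice $J=[0,1]$ shows that $\Psi(t)\ge1$.

\begin{theorem}[General form, proof in Appendix \ref{app:general}]\label{thm:general}
Let the base algorithms be $f$-DP and let $\cC$ be consistent of size $r$.

\emph{(i)} Suppose $\E K^r<\infty$. For each $\varepsilon_\cH\ge0$, $\cH$ is $(\varepsilon_\cH,\delta_\cH)$-DP with
\begin{multline}\label{eq:profile}
\delta_\cH=\sum_{n=1}^r\frac1{n!}\int\max_{a\in[0,1]}\Big(\varphi^{(n)}(1-a)\,p_n\\
-e^{\varepsilon_\cH}\varphi^{(n)}(f(a))\,q_n\Big)_+,
\end{multline}
where $p_n,q_n$ are densities of $P_f^{\otimes n},Q_f^{\otimes n}$ with respect to a common measure.

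\emph{(ii)} Suppose $f(0)=1$ and $\int_0^1\ell^\alpha<\infty$. Then $\cH^+$ is $(\alpha,\gamma)$-RDP with
\begin{equation}\label{eq:gamma}
\gamma=\inf_{0<t\le1}\frac{r\log(1/t)+\log\varphi(\Psi(t))}{\alpha-1}.
\end{equation}
If $\cC$ is consistent with no size bound, but $\Pr(|S|>r)\le\delta'$ on every dataset, then $\cH^+$ is $(\gamma+\frac{\log(1/\delta)}{\alpha-1},\ \delta+\delta')$-DP for all $\delta\in(0,1)$.
\end{theorem}

An accountant for $\cH$ can report the better of the two bounds. The first already improves Theorem \ref{thm:old}.

\begin{corollary}[One winner, proof in Appendix \ref{app:cor}]\label{cor:strict}
For $r=1$ and $\E K<\infty$, \eqref{eq:profile} implies Theorem \ref{thm:old}. Suppose also that $f=G_\mu$ with $\mu>0$, and $\Pr(K\ge2)>0$.
\begin{itemize}
\item If $M<\infty$, then \eqref{eq:profile} gives a strictly smaller $\delta_\cH$ at every $\varepsilon_\cH\ge\log M$.
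\item In all cases $\delta_\cH\to0$ as $\varepsilon_\cH\to\infty$. In contrast, $M=\infty$ whenever $\Pr(K=1)=0$.
\end{itemize}
\end{corollary}

We now specialize to GDP, which full-batch DP-SGD satisfies exactly \cite{drs}. For $1\le r\le k$, put
\begin{equation}\label{eq:kappa}
z=\Phi^{-1}\Big(1-\frac r{2k}\Big),\qquad\kappa_{k,r}^2=r+2kz\,\Phi'(z).
\end{equation}
Equivalently, $\kappa_{k,r}^2=k\,\E[Z^2\one_{|Z|>z}]$. Thus $\kappa_{k,k}^2=k$, and $\kappa_{k,r}^2\sim2r\log(k/r)$ as $k/r\to\infty$.

\begin{theorem}[Fixed number of runs, proof in Appendix \ref{app:fixed}]\label{thm:fixed}
Consider a sequence of instances of $\cH^+$, each with exactly $k$ runs of $\mu$-GDP algorithms, a consistent rule of size $r\le k$, and a pair of adjacent datasets. If $r\to\infty$ and $\mu\kappa_{k,r}\to\mu_*<\infty$, their trade-off functions $T$ satisfy
\[
\liminf T(x)\ge G_{\mu_*}(x)\quad\text{for all }x\in[0,1].
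\]
No restriction is placed on the growth of $k/r$.
\end{theorem}

Hiding a TNB number of runs gives a guarantee that involves no limit. Put
\[
\zeta=\frac{\eta}{1-\nu^\eta},\qquad\tau=\sqrt{2\log(1/\nu)}+2,
\]
where $\zeta=1/\log(1/\nu)$ if $\eta=0$.

\begin{theorem}[Hidden number of runs, proof in Appendix \ref{app:hidden}]\label{thm:hidden}
Let $\xi$ be TNB and let $\cC$ be consistent of size $r$.

\emph{(i)} If $\cM$ is $\mu$-GDP, then $\cH$ is $\mu_\cH$-GDP with
\[
\mu_\cH=\sqrt{\pi/2}\cdot\tau\sqrt{r+\zeta}\cdot\mu .
\]
If $r\to\infty$ and $\zeta/r\to0$, the constant $\sqrt{\pi/2}$ can be replaced by $1+o(1)$, uniformly in $\mu$, $\cM$ and $\cC$.

\emph{(ii)} If $\cM$ is $(\varepsilon,0)$-DP, then $\cH$ is $(\alpha,\ \alpha(r+\zeta)\varepsilon^2/2)$-RDP for every $\alpha>1$.
\end{theorem}

\notbf{Intuitive explanation of our results.} Theorem \ref{thm:old} adds the worst case for the selected run to the worst case for the unselected ones. Doing the same for $r$ runs gives a bound linear in $r$. The normalization identity shows that the two contributions largely cancel, so their sum fluctuates only on the scale $\sqrt r$.

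Our Gaussian proofs differentiate along a path of normal means and compare with the Gaussian isoperimetric function, a device familiar from \cite{bl}. They use McLeish's method for central limit theorems \cite{mcleish} and Zhang's convex comparison \cite{zhang}. The variance estimate behind Theorem \ref{thm:hidden}(ii) is the one used for bounded-range mechanisms in \cite{cr}.

\subsection{Significance Statement}
\notbf{The rule needs no privacy analysis of its own.} Once \eqref{eq:rect} is checked, only the number of published runs enters our bounds. No assumption on the score distribution is needed, and there need not be a score.

\notbf{Selection and composition share one formula.} Taking $t=1$ in \eqref{eq:gamma} gives R\'enyi composition over all runs. Smaller values of $t$ move the charge onto the published runs. Equation \eqref{eq:kappa} describes the same transition for GDP.

\section{Further Evaluation}\label{sec:eval}
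\subsection{Matching Lower Bounds}
Call $f$ symmetric if $T_{P_f,Q_f}=f$. Every $f$-DP guarantee is equivalent to one with symmetric $f$ \cite{drs}. In the \emph{Gaussian instance}, a run is a sample $y$ from $\mathcal N(0,1)$ or $\mathcal N(\mu,1)$, according to a fixed record's membership. The rule keeps the $r$ runs with largest $|y|$, or all runs if there are fewer.

\begin{theorem}[Tightness, proof in Appendix \ref{app:lower}]\label{thm:lower}
\emph{(i)} Let $f$ be symmetric and as in Theorem \ref{thm:general}(ii). Let $K=k$ and $2\le r\le k$. There are $f$-DP algorithms and a score for which $\cH^+$, with the top-$r$ rule, has
\[
\mathcal D_\alpha\ge\Big(1-\frac1r\Big)\gamma-\frac{1+\frac12\log r}{\alpha-1}.
\]

\emph{(ii)} In the limit of Theorem \ref{thm:fixed}, the trade-off function of the Gaussian instance converges to $G_{\mu_*}$, for both $\cH$ and $\cH^+$.

\emph{(iii)} Let $\xi$ be TNB with fixed $\eta>0$, and let $\nu\to0$ with $\log r=o(\log(1/\nu))$. If $\cH$ on the Gaussian instance is $c\mu$-GDP for all $\mu>0$, then
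\[
c\ge(1-o(1))\sqrt{2r\log(1/\nu)}.
\]
\end{theorem}

If also $r\to\infty$ in (iii), Theorem \ref{thm:hidden}(i) matches the lower bound. The optimal factor $\mu_\cH/\mu$ is then asymptotic to $\sqrt{2r\log(1/\nu)}$.

\subsection{Privacy Results Comparison}
\notbf{One published run.} An $(\varepsilon,0)$-DP algorithm is $(\alpha,\alpha\varepsilon^2/2)$-RDP for all $\alpha>1$ \cite{bs}. Applied to the $((2+\eta)\varepsilon,0)$-DP guarantee, this charges one round of tuning as $(2+\eta)^2$ base runs. Theorem \ref{thm:hidden}(ii) charges $1+\zeta$. Table \ref{tab:pure} compares the two. For $\eta=0$ our charge tends to that of a single run as $\nu\to0$, even though $\E K\to\infty$.

\begin{table}[!ht]
\centering
\begin{tabular}{cccc}
\toprule
$(\eta,\nu)$ & $(2+\eta)^2$ & $1+\zeta$ (ours) & Ratio\\
\midrule
$(0,10^{-2})$ & 4 & 1.22 & 3.3\\
$(1,10^{-2})$ & 9 & 2.01 & 4.5\\
$(1,10^{-3})$ & 9 & 2.00 & 4.5\\
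$(2,10^{-3})$ & 16 & 3.00 & 5.3\\
\bottomrule
\end{tabular}
\caption{R\'enyi cost of the best $(\varepsilon,0)$-DP run, in units of $\alpha\varepsilon^2/2$, for the TNB parameters used in \cite{xwww}.}\label{tab:pure}
\end{table}

\notbf{Many published runs.} The fraction $\kappa_{k,r}^2/k$ of the composition cost depends only on $r/k$. For $r/k=0.5$, $0.1$, $0.01$ and $0.001$, it is approximately $0.929$, $0.439$, $0.084$ and $0.013$. Withholding half of the runs therefore saves little in the worst case, while withholding $99\%$ of them saves a factor of about $12$. By Theorem \ref{thm:lower}(ii), these limiting values cannot be improved.

\subsection{Lessons Learned and Open Problems}
Xiang et al.\ ask which score leaks the most. In the regime of Theorem \ref{thm:fixed}, $g(y)=|y|$ is asymptotically the worst among all scores, and indeed among all consistent rules.

Our results have three limits. We do not claim that \eqref{eq:profile} is exact. Theorem \ref{thm:fixed} comes with no convergence rate, so guarantees at finite $r$ should be taken from Theorems \ref{thm:general} and \ref{thm:hidden}. The constants in Theorem \ref{thm:hidden}(i) are not optimized for small $r$, where \eqref{eq:profile} may be better at small $\delta$. The exact worst-case trade-off function over all consistent rules of a given size $r\ge2$ is left open.

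\section{Conclusion}
The $f$-DP analysis of hyper-parameter tuning extends from the best run to every consistent selection rule. The extension improves the existing bound for one run, is nearly tight in R\'enyi divergence, and has optimal leading constants for Gaussian base algorithms. The two consistency conditions are what make the cost grow as the square root of the number of published runs.

\section{Ethics Considerations}
This work is theoretical and uses no personal data. Its guarantees require every metric used by the rule to be computed from public data or included in the private output of a run.

\appendices
\section{Content for Reference}
\subsection{Results Used}
\notbf{Blackwell's theorem \cite{blackwell,drs}.} If $T_{Q,P}\ge T_{Q_0,P_0}$, then one Markov kernel maps $Q_0$ to $Q$ and $P_0$ to $P$.

\notbf{Hoeffding's comparison \cite[Theorem 5]{hoeffding}.} If a sum of $k$ independent Bernoulli variables has integer mean $n\ge1$, it equals $n$ with probability at least $\Pr(\mathrm{Bin}(k,n/k)=n)$. Adding variables that are identically zero and letting $k\to\infty$ shows that this probability is at least $n^ne^{-n}/n!\ge1/(e\sqrt n)$.

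\notbf{Zhang's comparison \cite[Theorem 1]{zhang}.} If $\E e^{\lambda Y}\le e^{\lambda^2/2}$ for all real $\lambda$, then $\E\psi(Y)\le\E\psi(\sqrt{\pi/2}\,Z)$ for every convex $\psi$ for which the expectations exist.

\subsection{Reduction to the Canonical Pair}\label{app:reduction}
Fix adjacent datasets, and let $P_j,Q_j$ be the two laws of run $j$. By Blackwell's theorem, the run can be generated by drawing $x_j$ from $P_f$ or $Q_f$ and applying a fixed kernel. We append $x_j$ to the run and let the rule ignore it. Consistency is preserved, and the original output is a post-processing of the new one. In $\cH$ we use the same kernel for all runs.

For Theorems \ref{thm:fixed} and \ref{thm:hidden}(i) we instead draw $x_j\sim\mathcal N(s,1)$, so that $s=0$ gives $Q_j$ and $s=\mu$ gives $P_j$. We write $\E_s$ for expectation at $s\in[0,\mu]$, and put $Z_j=x_j-s$.

Every auxiliary measure on runs used below is absolutely continuous with respect to $P_j+Q_j$. Tags therefore remain distinct almost everywhere.

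\section{Proofs}
\subsection{Proof of Proposition \ref{prop:stable}}\label{app:stable}
\begin{proof}
For $k\ge1$, $\xi(k)$ is proportional to
\[
\int_0^\infty e^{-\lambda}\frac{\lambda^k}{k!}\,\lambda^{\eta-1}e^{-\lambda/\beta}\,d\lambda .
\]
Let $\Pi_R$ be a Poisson process of intensity $R$. Sum over $k$ and over the $\binom kn$ positions of the selected runs. With respect to $P^{\otimes n}/n!$, an output $S$ with $n\ge1$ elements then has density equal to a fixed constant times
\[
F_P(S)=\int_0^\infty\lambda^{n+\eta-1}e^{-\lambda/\beta}\Pr[\cC(S\cup\Pi_{\lambda P})=S]\,d\lambda .
\]
By (C1), the event survives the deletion of points of the process. Since $P\ge e^{-\varepsilon}Q$, replacing $\lambda P$ by $\lambda e^{-\varepsilon}Q$ cannot lower its probability. Substituting $\lambda=e^\varepsilon\lambda'$ and using $e^{-\lambda/\beta}\le e^{-\lambda'/\beta}$ gives $F_P\le e^{(n+\eta)\varepsilon}F_Q$. Finally, $P^{\otimes n}\le e^{n\varepsilon}Q^{\otimes n}$ and $n\le r$.
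\end{proof}

\subsection{Proofs of Lemmas \ref{lem:law} and \ref{lem:product}}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:law}]
Fix $I$ and $(y_i)_{i\in I}$. By \eqref{eq:rect}, exactly these runs are selected if and only if $S\in\cS$ and $y_j\in H_S$ for all $j\notin I$. This is a product event in the remaining runs, which proves \eqref{eq:open} and the conditional independence. Equation \eqref{eq:hidden} follows from $\sum_k\xi(k)\binom kn u^{k-n}=\varphi^{(n)}(u)/n!$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Add a symbol $\bot$, meaning that the run is absent. Define
\[
R_j=a_jQ_j+\Big(\Psi_j-\int a_j\,dQ_j\Big)\delta_\bot .
\]
The hypothesis at $H=\emptyset$ shows that $R_j$ is a nonnegative measure. Its mass is $\Psi_j$, and
\[
R_j(H\cup\{\bot\})=\Psi_j-\int_{\cY\setminus H}a_j\,dQ_j\ge Q_j(H)b_j(H).
\]
Partition $(\cY\cup\{\bot\})^k$ according to the indices that $\cC$ selects among the runs present. By \eqref{eq:rect},
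\[
\prod_j\Psi_j=\sum_I\int\one_\cS(S)\prod_{j\notin I}R_j(H_S\cup\{\bot\})\prod_{i\in I}R_i(dy_i),
\]
where the integral is over $\cY^I$. By the preceding inequality and \eqref{eq:open}, the right side is at least the expectation in the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}
\begin{proof}
We use the reduction of Appendix \ref{app:reduction}.

\emph{(i)} The empty output has probability $\xi(0)$ on both datasets, so it contributes nothing to $\delta_\cH$. For a nonempty $S$, put $a=1-P(H_S)$. The set $H_S$ is an event about the original run. Applying $f$-DP to the test that rejects $P$ outside $H_S$ gives $Q(H_S)\ge f(a)$. Since $\varphi^{(n)}$ is nondecreasing,
\begin{multline*}
\varphi^{(n)}(P(H_S))p_n-e^{\varepsilon_\cH}\varphi^{(n)}(Q(H_S))q_n\\
\le\varphi^{(n)}(1-a)p_n-e^{\varepsilon_\cH}\varphi^{(n)}(f(a))q_n .
\end{multline*}
Take positive parts and maximize over $a$. Now use \eqref{eq:hidden}, bound $\one_\cS$ by $1$, and integrate out the kernels. This gives \eqref{eq:profile}.

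\emph{(ii)} We first show that, for every $H$,
\begin{equation}\label{eq:interval}
P_j(H)^\alpha Q_j(H)^{1-\alpha}+t\int_{\cY\setminus H}\ell(x)^\alpha dQ_j\le\Psi(t),
\end{equation}
where the first term is $0$ if $Q_j(H)=0$. In that case a degenerate interval gives the bound, so let $w=Q_j(H)>0$.

Let $h(x)$ be the conditional probability of $H$ given $x$. Then $w=\int h$ and $P_j(H)=\int h\ell$. Because $\ell$ is nonincreasing, $\int h\ell$ lies between $\int_{1-w}^1\ell$ and $\int_0^w\ell$. By continuity there is an interval $J=[a,b]$ with
\[
\int(h-\one_J)=\int(h-\one_J)\ell=0 .
\]
The first term of \eqref{eq:interval} is then $A_J$. It remains to prove $\int(h-\one_J)\ell^\alpha\ge0$.

If $a>0$, let $c$ be the affine function agreeing with $u^\alpha$ at $\ell(b)$ and $\ell(a)$, or the tangent if these values coincide. Both $h-\one_J$ and $\ell^\alpha-c(\ell)$ are nonpositive on $J$ and nonnegative off $J$. Since $\int(h-\one_J)c(\ell)=0$, the claim follows. If $a=0$, then $(h-\one_J)(\ell-\ell(b))$ is nonpositive with integral zero. Hence $h=\one_J$ almost everywhere on $\{\ell\ne\ell(b)\}$, and the claim holds with equality. This proves \eqref{eq:interval}.

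By \eqref{eq:open}, the likelihood ratio of the output is
\[
L=\prod_{i\in I}\ell(x_i)\prod_{j\notin I}\frac{P_j(H_S)}{Q_j(H_S)} .
\]
Given $K$, apply Lemma \ref{lem:product} with $a_j=t\ell^\alpha$ and $b_j(H)=(P_j(H)/Q_j(H))^\alpha$. Averaging over $K$ yields
\[
\E_Q\big[L^\alpha t^{|S|}\big]\le\varphi(\Psi(t))
\]
for every consistent rule. Hence $\E_Q[L^\alpha\one_{|S|\le r}]\le e^{(\alpha-1)\gamma}$, which is the RDP claim.

Without a size bound, Markov's inequality gives
\[
P(L>e^\varepsilon)\le\delta'+e^{(\alpha-1)(\gamma-\varepsilon)}.
\]
The left side bounds $\int(dP-e^\varepsilon dQ)_+$ for the output laws, and the last claim follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:strict}}\label{app:cor}
\begin{proof}
Let $\varepsilon_\cH=\varepsilon+\log M$. For every $a$,
\begin{align*}
&\big(\varphi'(1-a)p_1-e^{\varepsilon_\cH}\varphi'(f(a))q_1\big)_+\\
&\qquad\le\varphi'(1-a)(p_1-e^\varepsilon q_1)_+\le\varphi'(1)(p_1-e^\varepsilon q_1)_+ .
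\end{align*}
Integrating gives Theorem \ref{thm:old}.

Under the additional hypotheses, $\varphi'$ is strictly increasing, $M>1$, and $\{p_1>e^\varepsilon q_1>0\}$ has positive measure. On this set the second inequality is strict for $a>0$, and the first is strict for $a=0$. The maximum over $a$ is attained, so the improvement is strict.

For fixed $p_1,q_1>0$, the expression being maximized is continuous in $a$ and decreases to $0$ at each $a$ as $\varepsilon_\cH\to\infty$. Dini's theorem and domination by $\varphi'(1)p_1$ give $\delta_\cH\to0$. If $\varphi'(0)=0$, convexity of $\varphi'$ gives $M\ge(1-a)/G_\mu(a)$, which is unbounded as $a\to1$.
\end{proof}

\subsection{A Path Lemma}
Put $\iota(u)=\Phi'(\Phi^{-1}(u))$, with $\iota(0)=\iota(1)=0$. A test $\chi$ is a function of the output with values in $[0,1]$.

\begin{lemma}\label{lem:path}
Let $c>0$ and let $Y_s$ be statistics with $\E_sY_s=0$. Suppose that, for every test, $g(s)=\E_s\chi$ is absolutely continuous with $g'(s)=c\,\E_s[\chi Y_s]$ almost everywhere. Suppose also that, for all $s$ and $\chi$,
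\begin{equation}\label{eq:iso}
\E_s[\chi Y_s]\le\iota(\E_s\chi)+\Delta .
\end{equation}
If $\Delta>0$, then
\begin{equation}\label{eq:ode}
\int_{g(0)}^{g(\mu)}\frac{du}{\iota(u)+\Delta}\le c\mu .
\end{equation}
If $\Delta=0$, the trade-off function between $s=0$ and $s=\mu$ is at least $G_{c\mu}$.

Each of the following implies \eqref{eq:iso} at a given $s$:

\emph{(a)} $\E_s(Y_s-u)_+\le\E(Z-u)_++\Delta$ for all real $u$;

\emph{(b)} for some bounded statistic $D\ge0$ and an independent standard normal $Z'$, the law of $Y_s+\sqrt D\,Z'$ is within Wasserstein-$1$ distance $\Delta$ of $\mathcal N(0,1)$.
\end{lemma}
\begin{proof}
The chain rule gives \eqref{eq:ode}. If \eqref{eq:iso} holds with $\Delta=0$, apply \eqref{eq:ode} with $\Delta\downarrow0$ and use $(\Phi^{-1})'=1/\iota$. This gives $g(\mu)\le\Phi(\Phi^{-1}(g(0))+c\mu)$, as required.

For (a), let $p=\E_s\chi$; the cases $p\in\{0,1\}$ are trivial. With $u=\Phi^{-1}(1-p)$,
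\[
\E_s[\chi Y_s]\le up+\E(Z-u)_++\Delta=\iota(p)+\Delta .
\]
Condition (b) implies (a) by conditional Jensen, since $(y-u)_+$ is convex and $1$-Lipschitz in $y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
\begin{proof}
Write $\kappa=\kappa_{k,r}$. Since $\Pr(|Z|>z)=r/k$,
\begin{equation}\label{eq:kappa2}
\kappa^2=rz^2+k\,\E(Z^2-z^2)_+ .
\end{equation}
Together with \eqref{eq:kappa}, this gives $\kappa^2\ge r\max(1,z^2)$. Also $\log(k/r)=O(1+z^2)$, so, uniformly in $k\ge r$,
\begin{equation}\label{eq:max}
\E\max_j|Z_j|\le\sqrt{2\log(2k)}=o(\kappa).
\end{equation}

Let $O$ be the output. Put $w_j=\E_s[Z_j\mid O]/\kappa$ and $Y_s=\sum_jw_j$. Differentiating the normal density gives $\frac d{ds}\E_s\chi=\kappa\,\E_s[\chi Y_s]$. We verify condition (b) of Lemma \ref{lem:path} along an arbitrary sequence of instances and values of $s$ with $r\to\infty$.

\emph{Step 1: a product bound.} Fix $0<u<r$. Put $c=u/\kappa^2$ and $\theta=cz^2\le u/r$. For a set $H$ of runs, let $m_H=\E_s[Z_j\mid y_j\in H]$, taken to be $0$ if $H$ is null. Choose
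\[
a_j=(1-\theta)(1+cZ_j^2),\qquad b_j(H)=1+cm_H^2 .
\]
The quantity to be bounded in the hypothesis of Lemma \ref{lem:product} is at most
\begin{align*}
&1+c\big(\E[Z_j^2\one_{H^c}]+m_H^2\Pr(H)-z^2\Pr(H^c)\big)\\
&=1+c\big(1-\E[(Z_j-m_H)^2\one_H]-z^2\Pr(H^c)\big)\\
&\le1+c\big(1-\E\min\{(Z-m_H)^2,z^2\}\big)\\
&\le1+c\,\E(Z^2-z^2)_+ .
\end{align*}
The last step holds because $|Z-m|$ stochastically dominates $|Z|$ for every $m$. Lemma \ref{lem:product}, \eqref{eq:kappa2} and $|I|\le r$ now give
\begin{equation}\label{eq:sq}
\E\prod_j(1+uw_j^2)\le\frac{e^{u-r\theta}}{(1-\theta)^r}\le\Big(1-\frac ur\Big)^{-r},
\end{equation}
since $e^{-\theta}/(1-\theta)$ increases with $\theta$.

\emph{Step 2: the sum of squares.} Let $q=\sum_jw_j^2$. Letting $u\downarrow0$ in \eqref{eq:sq} gives $\E q\le1$. By \eqref{eq:max}, $\max_j|w_j|\to0$ in probability. Fix $u,b>0$. When $u\max_jw_j^2\le b$, the product in \eqref{eq:sq} is at least $e^{uq/(1+b)}$. Markov's inequality gives
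\[
\limsup\Pr\big(q>(1+b)^2\big)\le e^{-ub}.
\]
As $u$ and $b$ are arbitrary, $(q-1)_+\to0$ in probability.

\emph{Step 3: a normal limit.} The runs are independent given $O$, by Lemma \ref{lem:law}. Hence, for each nonempty set $F$ of indices,
\[
\E\prod_{j\in F}w_j=\kappa^{-|F|}\,\E\prod_{j\in F}Z_j=0 .
\]
In particular $\E Y_s^2=\E q\le1$. For fixed real $v$, the product $\Pi=\prod_j(1+\mathrm ivw_j)$ has mean $1$, and by \eqref{eq:sq} it is bounded in $L^2$ for large $r$. On an event of probability tending to $1$,
\[
\Pi=\exp\Big(\mathrm ivY_s+\frac{v^2q}2+O\big(|v|^3q\max_j|w_j|\big)\Big).
\]
Put $D=(1-q)_+$. By Step 2, $e^{\mathrm ivY_s-v^2D/2}-e^{-v^2/2}\Pi$ tends to $0$ in probability. It is bounded in $L^2$, so its mean tends to $0$. Thus the characteristic function of $Y_s+\sqrt D\,Z'$ tends to $e^{-v^2/2}$. Its second moment is at most $2$, so it converges to $\mathcal N(0,1)$ in Wasserstein-$1$ distance.

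\emph{Step 4: integration.} The sequence was arbitrary. Therefore \eqref{eq:iso} holds for all instances and all $s$, with a common $\Delta_r\to0$. Let $0<x<x'<1$, and suppose that infinitely many instances in the theorem admit a test with $g(0)\le x$ and $g(\mu)\ge x'$. Passing to the limit in \eqref{eq:ode} gives $\Phi^{-1}(x')-\Phi^{-1}(x)\le\mu_*$. This proves the claim on $(0,1)$. It extends to $x=0$ by monotonicity and is trivial at $x=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hidden}}\label{app:hidden}
\begin{proof}
\emph{Step 1: normalization.} Put
\[
N(b)=\int_0^{\log(1+b)}e^{-\eta u}du,\qquad c_n=\frac1{n!}\prod_{i=1}^{n-1}(\eta+i).
\]
For the TNB distribution, $\varphi'(1-v)=\beta(1+\beta v)^{-1-\eta}/N(\beta)$. Differentiating shows that \eqref{eq:hidden} equals
\begin{equation}\label{eq:tnb}
\frac{c_n\one_\cS(S)}{N(\beta)}\,(1+\beta Q(V_S))^{-n-\eta}\,d(\beta Q)^{\otimes n}.
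\end{equation}
This is a probability law for every $\beta>0$ and every $Q$. So for any finite measure $R$ on runs with atomless tags,
\begin{equation}\label{eq:norm}
\sum_{n=1}^rc_n\int_\cS(1+R(V_S))^{-n-\eta}\,dR^{\otimes n}=N(R(\cY)).
\end{equation}

As a function of $x=\log(1+b)$, $\log N(b)$ has derivative $1/\int_0^xe^{\eta u}du$. This is positive and decreasing, and it equals $\zeta-\eta$ at $b=\beta$. Hence, for $d\ge0$,
\begin{equation}\label{eq:N}
1+b\le e^d(1+\beta)\ \Longrightarrow\ N(b)\le e^{(\zeta-\eta)d}N(\beta).
\end{equation}
Now let $G$ be a positive set function with $G(\cY)=1+\beta$, and suppose $1+R(V)\le e^dG(V)$ for all $V$. Since $0<n+\eta\le r+\eta$, equations \eqref{eq:norm} and \eqref{eq:N} give
\begin{equation}\label{eq:compare}
\sum_{n=1}^r\frac{c_n}{N(\beta)}\int_\cS G(V_S)^{-n-\eta}\,dR^{\otimes n}\le e^{(r+\zeta)d}.
\end{equation}

\emph{Step 2: proof of (ii).} Let $L=dP/dQ$ for one run. Take $R=\beta L^\alpha Q$ and
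\[
G(V)=(1+\beta P(V))^\alpha(1+\beta Q(V))^{1-\alpha}.
\]
By \eqref{eq:tnb}, the left side of \eqref{eq:compare} is $e^{(\alpha-1)\mathcal D_\alpha}$ for the outputs of $\cH$. Let $F(u)=\log(1+\beta\int_VL^udQ)$. Its second derivative is the variance of a variable with values in $[-\varepsilon,\varepsilon]$, so $F''\le\varepsilon^2$. Consequently,
\begin{align*}
\log\frac{1+R(V)}{G(V)}&=F(\alpha)-\alpha F(1)+(\alpha-1)F(0)\\
&\le\alpha(\alpha-1)\varepsilon^2/2 .
\end{align*}
Using this value of $d$ in \eqref{eq:compare} proves (ii).

\emph{Step 3: a conditional Gaussian estimate.} Fix $s$, and let $P_s$ be the law of one run. For a set $V$, let $W_V$ equal $0$ with probability $1/(1+\beta P_s(V))$. Otherwise let it have the law of $x-s$ conditioned on $V$. We claim that, for all real $\lambda$,
\begin{equation}\label{eq:subg}
\Lambda_V(\lambda):=\log\E e^{\lambda(W_V-\E W_V)}\le\lambda^2\tau^2/2 .
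\end{equation}

Put $B=\sqrt{2\log(1/\nu)}$. Write $W_V=W'+W''$, where $W'$ is $W_V$ clipped to $[-B,B]$. Hoeffding's lemma gives $\E e^{\lambda(W'-\E W')}\le e^{\lambda^2B^2/2}$. For $u\ge0$,
\begin{align*}
\Pr(|W''|>u)&\le\beta\Pr(|Z|>B+u)\\
&\le\beta e^{-B^2/2}\Pr(|Z|>u)\le\Pr(|Z|>u).
\end{align*}
Symmetrization and convexity of $\cosh$ then give
\[
\E e^{\lambda(W''-\E W'')}\le\E\cosh(2\lambda W'')\le e^{2\lambda^2}.
\]
H\"older's inequality with exponents $\tau/B$ and $\tau/2$ proves \eqref{eq:subg}.

\emph{Step 4: the first claim of (i).} Write $m(V)=\E W_V$. The derivative in $s$ of the log-density of \eqref{eq:tnb}, with $Q=P_s$, is
\[
\Sigma_s=\sum_{i=1}^n(x_i-s)-(n+\eta)\,m(V_S),
\]
where the sum is over the $n=|S|$ selected runs. Take
\[
R=\beta e^{\lambda(x-s)}P_s,\qquad G(V)=(1+\beta P_s(V))e^{\lambda m(V)}.
\]
Then $1+R(V)=G(V)e^{\Lambda_V(\lambda)}$ and $G(\cY)=1+\beta$. The left side of \eqref{eq:compare} is $\E_se^{\lambda\Sigma_s}$. Thus $Y_s=\Sigma_s/(\tau\sqrt{r+\zeta})$ satisfies
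\begin{equation}\label{eq:Ysubg}
\E_se^{uY_s}\le e^{u^2/2}\quad\text{for all real }u .
\end{equation}
In particular, $Y_s$ is centered and $\E_s|Y_s|\le1$. By Fubini's theorem, $\E_s\chi$ is absolutely continuous with derivative $\E_s[\chi\Sigma_s]$. Zhang's comparison shows that $\sqrt{2/\pi}\,Y_s$ satisfies condition (a) of Lemma \ref{lem:path} with $\Delta=0$. That lemma gives the stated $\mu_\cH$.

\emph{Step 5: the constant for large $r$.} Take any sequence of instances and values of $s$ with $r\to\infty$ and $\zeta/r\to0$. With the same $R$, identity \eqref{eq:norm} reads
\[
\E_s\exp\big(\lambda\Sigma_s-(n+\eta)\Lambda_{V_S}(\lambda)\big)=\frac{N(\beta e^{\lambda^2/2})}{N(\beta)}.
\]
Put $\lambda=u/(\tau\sqrt{r+\zeta})$ with $u$ fixed. By \eqref{eq:N}, the right side lies in $[1,e^{(\zeta-\eta)\lambda^2/2}]$, so it tends to $1$.

By \eqref{eq:subg}, $\operatorname{Var}W_V\le\tau^2$ and, with an absolute constant for $|\lambda\tau|\le1$,
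\[
\Lambda_V(\lambda)=\tfrac12\lambda^2\operatorname{Var}W_V+O(|\lambda\tau|^3).
\]
Define $D=1-(n+\eta)\operatorname{Var}W_V/(\tau^2(r+\zeta))$, evaluated at $V=V_S$. Then $D\in[0,1]$. The remainder, multiplied by $n+\eta$, is uniformly $O(r^{-1/2})$. Hence $\E_se^{uY_s+u^2D/2}\to e^{u^2/2}$ for every $u$. This is the moment generating function of $Y_s+\sqrt D\,Z'$, which therefore tends to $\mathcal N(0,1)$ in Wasserstein-$1$ distance. So \eqref{eq:iso} holds with a uniform $\Delta=o(1)$.

It remains to make the error multiplicative. Let $p=\E_s\chi\in(0,1)$. Jensen's inequality and \eqref{eq:Ysubg} give $p\exp(u\E_s[\chi Y_s]/p)\le e^{u^2/2}$, and hence
\[
\E_s[\chi Y_s]\le p\sqrt{2\log(1/p)} .
\]
Using $1-\chi$ and $-Y_s$ gives the same bound with $1-p$ in place of $p$. These bounds are asymptotic to $\iota(p)$ as $p\to0$ and $p\to1$, respectively. Away from the endpoints, $\iota$ is bounded below and absorbs $\Delta$. Thus $\E_s[\chi Y_s]\le(1+o(1))\iota(p)$ uniformly in $p$. Lemma \ref{lem:path}, applied to the rescaled statistic with $\Delta=0$, completes the proof.
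\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
\emph{(i)} Put $n=r-1$. By Jensen's inequality $A_J\le\int_J\ell^\alpha$, so $A_J$ and $B_J$ are continuous in the endpoints of $J$. Since $\Psi\ge1$, the function $t^{-n}\Psi(t)^k$ attains its minimum $U$ at some $t\in(0,1]$. Moreover,
\begin{equation}\label{eq:U}
U\ge\big(t^{-r}\Psi(t)^k\big)^{n/r}\ge e^{(1-1/r)(\alpha-1)\gamma}.
\end{equation}

Call $J$ active if it attains \eqref{eq:psi} at this $t$, and put $p_J=tB_J/\Psi(t)$. The left and right derivatives of $\Psi$ are the least and greatest $B_J$ over active intervals. Minimality therefore gives an active $J_-$ with $kp_{J_-}\le n$. If $t<1$, it also gives an active $J_+$ with $kp_{J_+}\ge n$. If $t=1$, a degenerate interval is active and has $p_J=1$, so it serves as $J_+$.

Choose an integer $0\le j<k$ and $w\in[0,1]$ with
\[
(j+w)p_{J_+}+(k-j-w)p_{J_-}=n .
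\]
Consider $k$ independent Bernoulli variables: $j$ with parameter $p_{J_+}$, $k-j-1$ with parameter $p_{J_-}$, and one with parameter $wp_{J_+}+(1-w)p_{J_-}$. By Hoeffding's comparison, their sum is $n$ with probability at least $1/(e\sqrt n)$. This probability is affine in $w$, so the bound also holds with $w$ replaced by one of $0$ and $1$. We obtain active intervals $J_1,\dots,J_k$ with
\begin{equation}\label{eq:coef}
\sum_{|I|=n}\prod_{i\in I}B_{J_i}\prod_{j\notin I}A_{J_j}\ge\frac U{e\sqrt n}.
\end{equation}

Let $\cM_j$ output $(j,x_j)$, where $x_j$ is drawn from $P_f$ or $Q_f$ according to a fixed record's membership. It is $f$-DP because $f$ is symmetric. Give it score $1$ if $x_j\notin J_j$ and score $0$ otherwise, breaking ties by tag.

The top $n+1$ runs reveal whether exactly $n$ runs have score $1$. Post-process them to the list of those $n$ runs in that case, and to a fixed symbol otherwise. The lists contribute exactly the left side of \eqref{eq:coef} to $e^{(\alpha-1)\mathcal D_\alpha}$. Data processing and \eqref{eq:U} prove (i).

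\emph{(ii)} Let $\rho(y)$ be the Euclidean norm of the $r$ coordinates of $y\in\mathbb R^k$ that are largest in absolute value. Let $\mathbf Z$ be a standard normal vector. Since $\rho(\mathbf Z)^2\le rz^2+\sum_j(Z_j^2-z^2)_+$, equation \eqref{eq:kappa2} gives $\E\rho(\mathbf Z)^2\le\kappa^2$.

The number $n$ of coordinates with $|Z_j|>z$ is $\mathrm{Bin}(k,r/k)$. Given their positions, each has mean square $\kappa^2/r$. Keeping the first $\min(n,r)$ of them gives
\[
\E\rho(\mathbf Z)^2\ge\frac{\kappa^2}r\,\E\min(n,r)\ge(1-r^{-1/2})\kappa^2 .
\]
The function $\rho$ is a $1$-Lipschitz norm, so $\operatorname{Var}\rho(\mathbf Z)\le1$ by the Gaussian Poincar\'e inequality. Shifting all coordinates by $\mu$ changes $\rho$ by at most $\mu\sqrt r=O(1)$. Under both hypotheses, therefore, $\rho(y)/\kappa\to1$ in probability. By \eqref{eq:max}, both $\max_j|y_j|/\kappa$ and $\mu\max_j|y_j|$ tend to $0$ in probability.

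Condition on all absolute values. The selected indices are then fixed. The signs are independent, with means $0$ under the null and $\tanh(\mu|y_j|)$ under the alternative. So $\kappa^{-1}\sum_{y\in S}y$ has conditional variance tending to $1$, and conditional mean tending to $0$ or $\mu_*$, respectively. Its summands are uniformly small, so Lindeberg's theorem gives the limits $\mathcal N(0,1)$ and $\mathcal N(\mu_*,1)$. Thresholding this statistic shows $\limsup T\le G_{\mu_*}$. Theorem \ref{thm:fixed} gives the reverse inequality.

\emph{(iii)} Put $\Sigma=\sum_{y\in S}y$ and $v=\E_0\sum_{y\in S}y^2$. Conditioning on $K$ and the absolute values gives $\E_0\Sigma=0$ and $\E_0\Sigma^2=v$. With $r,\eta,\nu$ fixed and $\mu\to0$, dominated convergence gives
\[
\E_\mu\Sigma=\E_\mu\sum_{y\in S}|y|\tanh(\mu|y|)=\mu v+o(\mu).
\]
If $\cH$ is $c\mu$-GDP, Blackwell's theorem bounds the $\chi^2$-divergence between its output laws by $e^{c^2\mu^2}-1$. Cauchy--Schwarz gives $(\E_\mu\Sigma)^2\le v(e^{c^2\mu^2}-1)$. Letting $\mu\to0$ yields $c^2\ge v$.

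Now let $\nu\to0$, so that $\nu K$ converges in law to $\mathrm{Gamma}(\eta,1)$. Fix $\theta\in(0,1)$. Under the null, the number of runs with $y^2>2\theta\log(1/\nu)$ is $\nu^{-(1-\theta)+o(1)}$ in probability. It therefore exceeds $r$ with probability tending to $1$, and $v\ge(1-o(1))\,2\theta r\log(1/\nu)$. Letting $\theta\uparrow1$ finishes the proof.
\end{proof}

\end{document}
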